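# NestCliP: Instance-Optimal Adaptive Clipping for Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private training is more accurate when clipping follows the geometry of the data, but that geometry is itself private. We study the cost of not knowing it for linear models with Lipschitz losses. Every algorithm that returns a parameter vector loses a polynomial factor, however it clips its gradients. We propose NestCliP, which instead clips predictions to nested intervals. It satisfies pure differential privacy, uses no public data, and allows nonconvex losses. For constant $\epsilon$ and *every* normalized feature matrix, its excess empirical risk is within $O(\log^{5/2}n)$ of the best guarantee available when the features are public. With a suitable prior, nested clipping is also nearly minimax optimal under pure privacy for every model class. The results are information-theoretic.

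## 1 Introduction

Differentially private learning algorithms limit the influence of each record and then randomize. In private SGD, gradients are clipped to a ball and Gaussian noise is added [2]. Pichapati et al. [1] observed that a ball is often the wrong shape. Their method, AdaCliP, clips to an ellipsoid and needs noise proportional only to the sum of the coordinate standard deviations. Matrix versions followed [3, 4].

These rules are derived assuming that the geometry is known, and are then run with estimates of it. For mean estimation, an unknown geometry has a polynomial price [5]. In this paper we ask whether one private learner can do as well, on every dataset, as a learner designed for the features of that dataset.

We answer this question for linear models. For a compact set $K$ in the unit ball of $\mathbb R^d$, define

$$
w_k(K)=\min_{\dim V\le k}\ \max_{x\in K}\operatorname{dist}(x,V),
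\qquad
W_m(K)=\max_{1\le k\le m}\sqrt k\,w_{k-1}(K),
$$

where $V$ ranges over linear subspaces. The $w_k$ are the Kolmogorov widths. Suppose the $n$ feature vectors $X$ are normalized so that the longest has norm one. Our algorithm NestCliP is $\epsilon$-differentially private and, for all 1-Lipschitz losses, has excess empirical risk

$$
O\!\left(\log^{5/2}(\epsilon n)\,\frac{W_{\epsilon n}(X)}{\epsilon n}\right).
$$

Up to the logarithm, this is optimal in two senses. For constant $\epsilon$, it is optimal for each $X$. For all $\epsilon\le1$, it is minimax optimal simultaneously over every domain $K$. Both lower bounds hold even for algorithms that see the features and protect only the labels, under approximate privacy.

NestCliP combines $\lceil\log_2\epsilon n\rceil$ linear functions by clipping, so its predictor is piecewise linear. We prove that leaving the linear class is necessary: any algorithm that returns a linear predictor loses a factor of $n^{1/5}$ on some dataset. This covers AdaCliP and every other gradient modification. We do not give a polynomial-time implementation of NestCliP.

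Section 2 reviews the setting and earlier work, and Section 3 shows why a new kind of clipping is needed. Section 4 analyzes nested clipping for arbitrary model classes and proves the lower bound. Section 5 states NestCliP and proves the main result, Theorem 5. Section 6 compares rates.

**Notation.** Throughout, $0<\epsilon\le1$, $m=\epsilon n\ge2$, $T=\lceil\log_2m\rceil$ and $b_t=2^{-t}$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. For $M\succeq0$, let $E_M=\{M^{1/2}v:\|v\|\le1\}$, so that $x\in E_M$ exactly when $xx^\top\preceq M$. We write $\operatorname{clip}(u;a,b)$ for the point of $[a-b,a+b]$ nearest to $u$.

## 2 Differential privacy for risk minimization

We first recall the privacy definition, then fix the learning problem and describe previous methods.

### 2.1 Differential privacy

Datasets of size $n$ are adjacent if one record is replaced. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if

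$$
\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta
$$

for all adjacent $D,D'$ and all events $S$. The case $\delta=0$ is pure privacy, or $\epsilon$-DP. Pure privacy parameters add under adaptive composition, and an $\epsilon$-DP algorithm is $k\epsilon$-DP for changes of $k$ records [6].

We use the exponential mechanism [7] together with the Gibbs variational principle.

**Lemma 1.** *Let $\pi$ be a fixed probability measure. Let $q_D$ be a bounded score with $|q_D-q_{D'}|\le\Delta$ for adjacent datasets. Sampling from $\mu\propto e^{-\beta q_D}\pi$ is $2\beta\Delta$-DP, and every probability measure $\rho$ satisfies*

$$
\mathbb E_\mu q_D+\beta^{-1}\mathrm{KL}(\mu\|\pi)\le \mathbb E_\rho q_D+\beta^{-1}\mathrm{KL}(\rho\|\pi).
$$

### 2.2 The learning problem

A record $(x_i,\ell_i)$ consists of a feature $x_i\in\mathcal X$ and a 1-Lipschitz loss $\ell_i:\mathbb R\to\mathbb R$. The loss encodes the label and need not be convex. We write $X=(x_1,\dots,x_n)$.

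Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[-1,1]$. The *excess risk* of a random predictor $\hat f$, which may lie outside $\mathcal F$, is

$$
\mathbb E L_D(\hat f)-\inf_{f\in\mathcal F}L_D(f),
\qquad
L_D(f)=\frac1n\sum_{i=1}^n\ell_i(f(x_i)).
$$

For *linear models*, $\mathcal X$ is the unit ball and $\mathcal F=\{x\mapsto\langle\theta,x\rangle:\|\theta\|\le1\}$. Population risk is treated in Appendix B.

An algorithm is *label-DP* if the privacy inequality is required only for adjacent datasets with the same features. Such an algorithm may use the features freely. Every DP algorithm is label-DP.

### 2.3 Previous methods

We omit logarithms in this discussion. Under approximate privacy, the optimal excess risk for general convex losses is $\sqrt d/m$ [8]. For unconstrained convex linear models, it improves to $\min\{m^{-1/2},\sqrt{\operatorname{rank}X}/m\}$ [9, 10, 11]. Li et al. [12] obtain $m^{-2p/(1+2p)}$ when the widths of the gradient set decay as $k^{-p}$ with $p>1/2$.

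Guarantees for anisotropic noise use known or estimated coordinate scales [13], public data [14], or a known covariance [15]. Under pure privacy, Bassily, Mohri and Suresh [16] give dimension-free margin bounds using the exponential mechanism at a single scale.

Several ingredients of our proofs come from earlier work.

- Choosing a clipping center from earlier private outputs appears in [1]. Shrinking the region around it appears in [18, 19].
- Summing entropy over scales is Dudley's chaining [20]. It has been used for online regression [21] and for private query release over a known domain [22].
- Beimel, Nissim and Stemmer [17] characterize pure private classification by data-independent priors. Theorem 3 adapts their construction of a prior from a learner, and their use of boosting.
- The Gaussian change of measure is standard in PAC-Bayesian margin bounds [23].
- Lower bounds from well-separated subsets appear in [24]. Appendix A uses a tracing argument in the style of [25], and Appendix B uses chained information bounds as in [26].

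Our contribution is the nested clipping scheme, which carries out chaining without knowing the features, and the optimality results that it yields.

## 3 Motivation for NestCliP

Consider the regression problem

$$
\min_{\|\theta\|\le1}\ \frac1n\sum_{i=1}^n|\langle\theta,x_i\rangle-y_i|, \tag{1}
$$

with all features in an ellipsoid $E_M$. For example, if coordinate $j$ is bounded by $s_j$, we may take $M=\|s\|_1\operatorname{diag}(s)$. This is the shape used in [1], and $\operatorname{tr}M=\|s\|_1^2$.

If $M$ is known, we can clip gradients to $E_M$ without bias. We then run $S$ steps of projected subgradient descent with noise covariance of order $S\log(1/\delta)M/m^2$. For large $S$, the standard analysis gives excess risk

$$
O\!\left(\sqrt{\operatorname{tr}M\,\log(1/\delta)}\,/\,m\right). \tag{2}
$$

No method of estimating $M$ during training can recover this rate. The following theorem is proved in Appendix A.

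**Theorem 1.** *Let $n$ be sufficiently large and $d=n$. Every $(1,1/n)$-DP algorithm that returns a linear predictor, of any norm, has excess risk at least $cn^{-4/5}$ on some instance of (1) whose features lie in an ellipsoid with $\operatorname{tr}M\le2$.*

In the hard instance, a few records carry an important direction. Hiding them requires noise in all directions, which damages the predictions on the other records.

This suggests clipping the predictions themselves. If each prediction is confined to a known interval of radius $b$, each loss varies by only $O(b)$. Selecting a refinement of complexity $H(b)$ should then cost $bH(b)/m$. We will show that $H(b)$ is about $\sqrt{\operatorname{tr}M}/b$ under a prior that does not depend on $M$. Every scale therefore costs about as much as (2).

## 4 Theoretical analysis

We begin with the property of clipping that allows an interval to be halved without changing a clipped prediction.

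**Lemma 2.** *Let $a'=\operatorname{clip}(g;a,b)$. Then $[a'-b,a'+b]\subseteq[a-2b,a+2b]$, and for every real $u$,*

$$
|\operatorname{clip}(u;a',b)-\operatorname{clip}(u;a,2b)|\le 2b\cdot\mathbf 1\{|g-u|>b\}.
$$

*Proof.* Assume $a=0$ and $b=1$. Since $|a'|\le1$, the intervals are nested and their corresponding endpoints differ by at most 2. The clipped values therefore differ by at most 2.

Now suppose $|g-u|\le1$. If $|g|\le1$, both values equal $u$. If $g>1$, the smaller interval is $[0,2]$ and $u>0$, so both equal $\min(u,2)$. The case $g<-1$ is symmetric. ∎

### 4.1 General framework

Let $\pi$ be a data-independent distribution on functions $g:\mathcal X\to\mathbb R$. *Nested clipping* starts from the center $a_0\equiv0$. In round $t=1,\dots,T$, each candidate $g$ determines a new center and a score:

$$
a_t^g(x)=\operatorname{clip}(g(x);a_{t-1}(x),b_t),
\qquad
\Phi_t(g)=\inf_{f\in\mathcal F}\sum_{i=1}^n\ell_i\big(\operatorname{clip}(f(x_i);a_t^g(x_i),b_t)\big). \tag{3}
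$$

We sample $g_t$ from the distribution proportional to $e^{-\beta_t\Phi_t}\pi$, where $\beta_t=\epsilon/(8Tb_t)$, and set $a_t=a_t^{g_t}$. The output is $a_T$.

The score is the best loss that remains attainable after clipping around the candidate. Scoring a candidate by its own loss would instead incur an approximation error of order $b_t$ on every record.

Given $f$ and $b$, say that $g$ *misses* record $i$ if $|g(x_i)-f(x_i)|>b$. We measure complexity at scale $b$ by

$$
H_X(b)=\sup_{f\in\mathcal F}\ \inf_\rho\Big\{\mathrm{KL}(\rho\|\pi)+\epsilon\,\mathbb E_{g\sim\rho}\#\{i:g\text{ misses }i\}\Big\}.
$$

The distribution $\rho$ may depend on $X$ and $f$, because it appears only in the analysis. Taking $\rho=\pi$ shows that $H_X(b)\le m$.

**Theorem 2.** *Nested clipping is $\epsilon$-DP. On every dataset, its excess risk is at most*

$$
\frac1m+\frac{8T}{m}\sum_{t=1}^T b_tH_X(b_t).
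$$

*Proof.* The score is a bounded continuous function of $(g(x_1),\dots,g(x_n))$, so the sampling step is well defined.

For privacy, fix $g_1,\dots,g_{t-1}$, which fixes the function $a_{t-1}$. Subtract $\ell_i(a_{t-1}(x_i))$ from the $i$th summand in (3). This does not change the sampling distribution. By Lemma 2, each summand now lies in $[-2b_t,2b_t]$, for all $f$ and $g$. Replacing a record changes the sum, and hence its infimum, by at most $4b_t$. By Lemma 1 the round is $(\epsilon/T)$-DP, and composition gives $\epsilon$-DP.

For accuracy, put $\phi_t=\Phi_t(g_t)$ and $\phi_0=n\inf_{\mathcal F}L_D$. Functions in $\mathcal F$ take values in $[-1,1]$, so for every $t\ge0$,

$$
\phi_t=\inf_{f\in\mathcal F}\sum_i\ell_i\big(\operatorname{clip}(f(x_i);a_t(x_i),b_t)\big).
$$

Condition on the first $t-1$ rounds, and let $f$ attain $\phi_{t-1}$ up to $\eta>0$. Using this $f$ in (3), Lemma 2 gives

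$$
\Phi_t(g)\le\phi_{t-1}+\eta+2b_t\,\#\{i:|g(x_i)-f(x_i)|>b_t\}.
$$

Let $\mu_t$ be the conditional law of $g_t$. Apply the inequality of Lemma 1, use $2b_t\le\epsilon/\beta_t$, optimize over $\rho$, and let $\eta\to0$. We obtain

$$
\mathbb E_{\mu_t}\phi_t+\beta_t^{-1}\mathrm{KL}(\mu_t\|\pi)\le\phi_{t-1}+\beta_t^{-1}H_X(b_t). \tag{4}
$$

Drop the nonnegative KL term, take expectations and sum over $t$. Finally, every value clipped in the last round is within $b_T$ of $a_T(x_i)$. Hence $nL_D(a_T)\le\phi_T+nb_T$, and $b_T\le1/m$. ∎

For comparison, a single exponential mechanism gives the bound $O(b+H_X(b)/m)$. If $H_X(b)\le b^{-p}$ with $p\ge1$, that bound is of order $m^{-1/(p+1)}$. Theorem 2, together with $H_X\le m$, gives $O(m^{-1/p}\log^2m)$.

### 4.2 Optimality for every model class

We next show that nested clipping can match any purely private algorithm. This holds even if that algorithm is only asked to fit noiseless data.

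Fix a *blank* record, whose loss is identically zero. Call a dataset *noiseless over $X$* if, for some $f\in\mathcal F$, each of its records is either blank or of the form $(x_i,|\cdot-f(x_i)|)$. Repetitions are allowed.

**Theorem 3.** *Let $\mathcal F$ be any class and $\mathcal A$ any $\epsilon$-DP algorithm on $n$ records. Let $\alpha(X)$ be its worst excess risk on noiseless datasets over $X$. There is a prior, independent of $X$, with which nested clipping has excess risk at most*

$$
C\log^3(m)\left(\alpha(X)+\frac1m\right)
$$

*for every $X$ and all 1-Lipschitz losses.*

*Proof.* Let $\pi_0$ be the output law of $\mathcal A$ on $n$ blank records. Let $R$ be the least odd integer with $R\ge7\ln m$. Take $\pi$ to be the law of the pointwise median of $R$ independent draws from $\pi_0$.

Fix $X$, $f$ and $b$, and put $k=\lfloor22n\alpha(X)/b\rfloor+1$. We claim that

$$
H_X(b)\le R(\epsilon k+1)+1. \tag{5}
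$$

If $k>n$, this follows from $H_X\le m$. Assume $k\le n$.

For a distribution $p$ on $\{1,\dots,n\}$, let $G_p$ be the set of functions whose missed records have $p$-mass at most $1/4$. Draw indices $i_1,\dots,i_k,i'$ independently from $p$. Run $\mathcal A$ on the noiseless records for $i_1,\dots,i_k$, padded with blanks.

The expected total loss is at most $n\alpha(X)$. Hence, for some $j$, the output misses $i_j$ with probability at most $1/22$. Exchanging $i_j$ with $i'$ and using privacy, it misses $i'$ with probability at most $e/22<1/8$. By Markov's inequality, the output lies in $G_p$ with probability at least $1/2$. The input differs from the blank dataset in at most $k$ records, so

$$
\pi_0(G_p)\ge e^{-\epsilon k}/2\qquad\text{for every }p.
$$

Now draw $R$ functions in sequence. Before each draw, let $e_i$ count the earlier functions that miss $i$. Set $p(i)\propto3^{e_i}$ and draw from $\pi_0$ conditioned on $G_p$.

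Each draw multiplies $\sum_i3^{e_i}$ by at most $3/2$. The number of records missed at least $R/2$ times is therefore at most $n(\sqrt3/2)^R\le n/m=1/\epsilon$. The median misses no other record.

Let $\rho$ be the law of this median. The chain rule and data processing give $\mathrm{KL}(\rho\|\pi)\le R(\epsilon k+\ln2)$, which proves (5). Thus $bH_X(b)\le22Rm\alpha(X)+3Rb$, and Theorem 2 completes the proof. ∎

### 4.3 A lower bound for linear models

Theorem 3 compares only with purely private algorithms, and its prior is not explicit. For linear models we will match a stronger benchmark using an explicit prior.

**Theorem 4.** *Let $\delta\le\epsilon/10$. Every $(\epsilon,\delta)$-label-DP algorithm for linear models, whatever predictors it returns, satisfies the following.*

1. *For every $X$, there are convex losses on which its excess risk is at least $W_n(X)/(4n)$.*
2. *For every nonempty compact $K$ in the unit ball, there is a dataset with features in $K$ and convex losses on which its excess risk is at least $W_m(K)/(8m)$.*

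*Proof.* For the first part, take $K=X$, $r=1$ and $k\le n$. For the second, take $r=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and $k\le m$. In both cases $rk\le n$ and $r\epsilon\le1$. We may assume $w=w_{k-1}(K)>0$.

Choose $v_1,\dots,v_k\in K$ spanning a parallelepiped of maximum volume. By maximality, $v_j$ is a farthest point of $K$ from the span of the other vectors, so its distance from that span is at least $w$. The dual basis $u_1,\dots,u_k$ in $\operatorname{span}(v_1,\dots,v_k)$ therefore satisfies $\|u_j\|\le1/w$.

Put $\gamma=w/\sqrt k$ and draw independent uniform signs $s_j$. Give $r$ records with feature $v_j$ the loss $|\cdot-\gamma s_j|$. Give all other records zero loss. The features do not depend on the signs.

The vector $\theta_s=\gamma\sum_js_ju_j$ fits these labels exactly, and $\mathbb E\|\theta_s\|^2\le1$. On each labelled record, its projection onto the unit ball has loss

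$$
\gamma\left(1-1/\|\theta_s\|\right)_+\le\tfrac4{27}\gamma\|\theta_s\|^2.
$$

The expected optimal total loss is thus at most $\frac4{27}rk\gamma$.

Applying privacy to an event and to its complement bounds the total variation distance between outputs on adjacent inputs by

$$
\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta\le0.6\,\epsilon.
$$

Flipping $s_j$ changes $r$ losses, so it moves the output law by at most $0.6$. Since $|y-\gamma|+|y+\gamma|\ge2\gamma$ for all $y$, the algorithm's expected loss on each labelled record is at least $0.4\gamma$.

Averaged over the signs, the excess risk is at least

$$
\left(0.4-\tfrac4{27}\right)\frac{rk\gamma}{n}\ge\frac{r\sqrt k\,w}{4n}.
$$

Maximizing over $k$ proves both parts. ∎

## 5 NestCliP

NestCliP is nested clipping with random linear functions $g(x)=\langle\theta,x\rangle$, where $\theta$ has the prior

$$
\pi=\sum_{j\ge0}\frac{1}{(j+1)(j+2)}\,\mathcal N(0,2^{-j}I). \tag{6}
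$$

The prior is isotropic, and the algorithm never estimates an ellipsoid.

> **Algorithm 1: NestCliP**
>
> **Input:** records $(x_i,\ell_i)_{i\le n}$ and privacy parameter $\epsilon$.
>
> 1. Set $a_0\equiv0$ and $T=\lceil\log_2\epsilon n\rceil$.
> 2. For $t=1,\dots,T$, with $b_t=2^{-t}$:
>    - Sample $\theta_t$ with density proportional to $\exp\big(-\epsilon\,\Phi_t(\langle\theta,\cdot\rangle)/(8Tb_t)\big)$ relative to (6).
>    - Set $a_t(x)=\operatorname{clip}(\langle\theta_t,x\rangle;a_{t-1}(x),b_t)$.
>
> **Output:** $\theta_1,\dots,\theta_T$, which define the predictor $a_T$.

Besides the widths, our guarantee involves the quantity

$$
V_m(X)=\inf_{M\succeq0}\left(\operatorname{tr}M+\frac mn\sum_{i=1}^n\operatorname{dist}(x_i,E_M)^2\right)^{1/2}.
$$

This is a matrix form of the trade-off between added noise and squared clipping error considered in [1], applied to the features.

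**Theorem 5.** *NestCliP is $\epsilon$-DP. In every dimension, for all features in the unit ball and all 1-Lipschitz losses, its excess risk is at most*

$$
C\log^{5/2}(m)\ \frac{1+\min\{W_m(X),V_m(X)\}}{m}.
$$

If $X$ contains a unit vector, then $1\le W_m(X)\le W_n(X)$. By Theorem 4, NestCliP is then within $O(\epsilon^{-1}\log^{5/2}m)$ of the best label-DP guarantee for that particular $X$. Likewise, it is within $O(\log^{5/2}m)$ of the minimax risk over every domain $K$ that contains a unit vector.

The proof uses two lemmas. For $N\succeq0$ and $\tau>0$, put

$$
\operatorname{cost}(N,\tau)=\ln\det(I+N)+\epsilon\,\#\{i:x_i^\top(I+N)^{-1}x_i>\tau\}.
$$

**Lemma 3.** *If $h\ge\max\{1,\,2\tau\ln(m)/b^2\}$, then the prior (6) satisfies $H_X(b)\le4h+\operatorname{cost}(N,\tau)$.*

*Proof.* Fix $\|\theta\|\le1$. Choose $j\ge0$ with $h\le2^j<2h$, and let $\rho=\mathcal N(\theta,2^{-j}(I+N)^{-1})$. Comparing with the $j$th component of (6),

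$$
\begin{aligned}
\mathrm{KL}(\rho\|\pi)
&\le\ln\big((j+1)(j+2)\big)+\tfrac12\left(2^j\|\theta\|^2+\operatorname{tr}(I+N)^{-1}-d+\ln\det(I+N)\right)\\
&\le3h+\ln\det(I+N).
\end{aligned}
$$

Here we used $\ln((j+1)(j+2))\le2^j$ and $\operatorname{tr}(I+N)^{-1}\le d$.

Suppose $x_i^\top(I+N)^{-1}x_i\le\tau$. Under $\rho$, the prediction at $x_i$ is Gaussian with mean $\langle\theta,x_i\rangle$ and variance at most $\tau/h\le b^2/(2\ln m)$. It misses with probability at most $1/m$. All such records together contribute at most $\epsilon n/m=1\le h$. The remaining records are counted in the cost. ∎

**Lemma 4.** *For every $\tau>0$,*

$$
\inf_{N\succeq0}\operatorname{cost}(N,\tau)\le\frac{25\min\{W_m(X),V_m(X)\}^2}{\tau}.
$$

*Proof.* First fix $M\succeq0$ and take $N=4M/\tau$. Then $\ln\det(I+N)\le4\operatorname{tr}M/\tau$, and every $y\in E_M$ satisfies $y^\top(I+N)^{-1}y\le\tau/4$. By the triangle inequality, record $i$ is counted in the cost only if $\operatorname{dist}(x_i,E_M)^2>\tau/4$. Therefore

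$$
\operatorname{cost}(N,\tau)\le\frac4\tau\left(\operatorname{tr}M+\epsilon\sum_i\operatorname{dist}(x_i,E_M)^2\right).
$$

Optimizing over $M$ gives the bound in terms of $V_m$.

Next write $W=W_m(X)$. If $\tau\ge W^2$, then $N=0$ has zero cost, since all features have norm at most $W$. Otherwise choose the integer $J$ with $2W^2/\tau\le2^J<4W^2/\tau$. If $2^J>m$, then $N=0$ has cost at most $m<4W^2/\tau$.

Suppose $2^J\le m$. For $0\le j\le J$, there is a subspace of dimension less than $2^j$ within distance $W2^{-j/2}$ of every feature. Let $U_j$ be the sum of these subspaces up to index $j$, so that $U_0=\{0\}$.

For $j<J$, let $\Pi_j$ project onto $U_{j+1}\cap U_j^\perp$, which has dimension at most $2^{j+1}$. Let $\Pi_J$ project onto $U_J^\perp$. These projections sum to the identity, and $\|\Pi_jx_i\|^2\le W^22^{-j}$ for all $i,j$.

Define $N$ by $I+N=\sum_{j=0}^J4^{J-j}\Pi_j$. For every record,

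$$
x_i^\top(I+N)^{-1}x_i\le W^24^{-J}\sum_{j=0}^J2^j\le2W^22^{-J}\le\tau.
$$

The cost is therefore

$$
\ln\det(I+N)\le\ln4\sum_{j<J}2^{j+1}(J-j)\le(4\ln4)\,2^J\le25W^2/\tau. \qquad\blacksquare
$$

*Proof of Theorem 5.* Privacy follows from Theorem 2. Let $\Lambda=1+5\min\{W_m(X),V_m(X)\}$. For $0<b\le1$, set

$$
h=\Lambda\sqrt{2\ln m}\,/\,b,\qquad\tau=\Lambda^2/h.
$$

Then $h\ge1$ and $h=2\tau\ln(m)/b^2$. Lemmas 3 and 4 give $H_X(b)\le4h+\Lambda^2/\tau=5h$, that is,

$$
bH_X(b)\le5\Lambda\sqrt{2\ln m}. \tag{7}
$$

By Theorem 2, the excess risk is at most $(1+40T^2\Lambda\sqrt{2\ln m})/m$. ∎

## 6 Comparison with previous methods

The table compares Theorem 5 with the best published bounds we know of that use neither public data nor a known basis. Logarithmic factors are omitted.

| Features in the unit ball | Previous bound (convex, approximate DP) | NestCliP (any Lipschitz loss, pure DP) |
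|---|---|---|
| Arbitrary | $m^{-1/2}$ [9, 11] | $m^{-1/2}$ |
| Rank $r\le m$ | $\sqrt r/m$ [10] | $\sqrt r/m$ |
| $w_{k-1}\le k^{-p}$, $0<p\le1/2$ | $m^{-1/2}$ [9, 11] | $m^{-1/2-p}$ |
| $w_{k-1}\le k^{-p}$, $p>1/2$ | $m^{-2p/(1+2p)}$ [12] | $1/m$ |
| Unknown $E_M$ with $\operatorname{tr}M\le2$ | $m^{-1/2}$ [9, 11] | $1/m$ |

By Theorem 4, each rate in the last column is optimal in sufficiently high dimension. The previous methods have the advantages of running in polynomial time and returning linear predictors. Theorem 1 shows that the second advantage is incompatible with the rate in the last row.

In the example of Section 3, $V_m(X)\le\|s\|_1$. NestCliP therefore attains the rate $\|s\|_1/m$ suggested by AdaCliP, up to logarithms, for normalized features. It needs to know neither the scales $s_j$ nor the basis in which they hold.

## 7 Conclusion

We proposed NestCliP and showed that, for linear models and constant $\epsilon$, protecting the features costs only logarithmic factors on every normalized feature matrix. This cannot be achieved by modifying gradients alone. Two questions remain open: whether the same guarantee is possible in polynomial time for convex losses, and whether the exponent in Theorem 1 is sharp.

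## Appendix A: Lower bound for linear predictors

We prove Theorem 1. Put $k=\lceil n^{1/5}\rceil$ and $\nu=k^{-3/2}/192$. Draw independent vectors in $\mathbb R^n$:

$$
u\sim\mathcal N(0,I/n),\qquad
\xi_i\sim\mathcal N(0,I/(nk))\ \ (i\le k),\qquad
x_i\sim\mathcal N(0,I/n^2)\ \ (k<i\le n).
$$

For $i\le k$, set $x_i=u+\xi_i$ and $y_i=1/2$. For $i>k$, set $y_i=0$. Let $\bar x$ and $\bar\xi$ denote averages over $i\le k$.

Give the algorithm the features $x_i/4$, projected onto the unit ball if necessary, and the labels $y_i/4$. Its output $\hat\theta$ is a $(1,1/n)$-DP function of the $x_i$. Define

$$
B=\frac k4\,\mathbf 1\left\{|\langle\hat\theta,\bar x\rangle|\le\tfrac14\right\}
+\frac{\nu}{2\sqrt n}\,\#\left\{i>k:|\langle\hat\theta,x_i\rangle|\ge\frac\nu{2\sqrt n}\right\}.
$$

Then $B\le\sum_i|\langle\hat\theta,x_i\rangle-y_i|$, and $B\le Cn^{1/5}$ always. We show that $\mathbb EB\ge cn^{1/5}$.

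**Case 1: $\Pr[\|\hat\theta\|>\nu\sqrt n]\ge1/2$.** Let $x'\sim\mathcal N(0,I/n^2)$ be independent of everything else. A standard Gaussian exceeds $1/2$ in absolute value with probability above $0.6$, so

$$
\Pr\left[|\langle\hat\theta,x'\rangle|\ge\nu/(2\sqrt n)\right]\ge0.3.
$$

Fix $i>k$ and exchange $x'$ with $x_i$. By privacy, the same event for $x_i$ has probability at least $(0.3-1/n)/e\ge0.1$. Thus $\mathbb EB\ge(n-k)\nu/(20\sqrt n)\ge cn^{1/5}$.

**Case 2: $\Pr[\|\hat\theta\|\le\nu\sqrt n]>1/2$.** Let $\tilde\theta=\hat\theta\,\mathbf 1\{\|\hat\theta\|\le\nu\sqrt n\}$, which is also private. Fix $i\le k$ and put $Z=\langle\tilde\theta,\xi_i\rangle$. Define $Z'$ in the same way, but with $\tilde\theta$ computed after replacing $\xi_i$ by an independent copy.

Independence gives $\mathbb E|Z'|\le\nu/\sqrt k$, and Cauchy–Schwarz gives $\mathbb EZ^2\le\nu^2n/k$. Integrate the privacy inequality for the events $\{|Z|>z\}$ up to $z=s$, and use Chebyshev's inequality beyond $s$. With $s=\nu n/\sqrt k$, this gives

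$$
\mathbb E|Z|\le e\,\mathbb E|Z'|+\frac sn+\frac{\mathbb EZ^2}{s}\le\frac{(e+2)\nu}{\sqrt k}.
$$

The Gaussian vector $\zeta=\bar\xi-\bar x/(k^2+1)$ is uncorrelated with every $x_i$, and hence independent of $\tilde\theta$. Its covariance is at most $I/(nk^2)$, so $\mathbb E|\langle\tilde\theta,\zeta\rangle|\le\nu/k$. Since $\bar x=(k^2+1)(\bar\xi-\zeta)$,

$$
\mathbb E|\langle\tilde\theta,\bar x\rangle|\le2k^2\left(\frac{(e+2)\nu}{\sqrt k}+\frac\nu k\right)\le12k^{3/2}\nu=\frac1{16}.
$$

By Markov's inequality and the case assumption, $|\langle\hat\theta,\bar x\rangle|\le1/4$ with probability at least $1/4$. Thus $\mathbb EB\ge k/16$.

**Selecting a dataset.** Let $v=u/\|u\|$. Let $\mathcal G$ be the event that

$$
\tfrac12\le\|u\|\le2,\qquad
\|\xi_i\|\le2/\sqrt k\ \ (i\le k),\qquad
\|x_i\|\le2/\sqrt n\ \ (i>k),
$$

and that

$$
\sum_{i\le k}|\langle v,\xi_i\rangle|+\sum_{i>k}|\langle v,x_i\rangle|\le n^{1/10}.
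$$

The last sum has expectation at most 2. Gaussian norm concentration and Markov's inequality give $\Pr[\mathcal G]=1-o(1)$. Because $B\le Cn^{1/5}$, we still have $\mathbb E[B\mid\mathcal G]\ge cn^{1/5}$, after decreasing $c$.

On $\mathcal G$, no feature needs projection, and all the $x_i/4$ lie in $E_M$ for

$$
M=\frac1{16}\left(2uu^\top+2\sum_{i\le k}\xi_i\xi_i^\top+\sum_{i>k}x_ix_i^\top\right),
\qquad\operatorname{tr}M\le2.
$$

Moreover, $\theta^*=u/(2\|u\|^2)$ has norm at most one and satisfies $\sum_i|\langle\theta^*,x_i\rangle-y_i|\le n^{1/10}$. Some dataset in $\mathcal G$ therefore has excess risk at least $(cn^{1/5}-n^{1/10})/(4n)$, which proves the theorem. ∎

## Appendix B: Population risk

The piecewise linear predictor also generalizes, after a small change of temperature. Suppose the records are drawn independently from $P$, and let $L_P(f)=\mathbb E\,\ell(f(x))$. Subtracting constants, we may assume $\ell(0)=0$.

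**Theorem 6.** *Run NestCliP with $\beta_t^{-1}=8Tb_t/\epsilon+2\sqrt n\,b_t^2$. It is $\epsilon$-DP, and if the features of $P$ lie in $K$, then*

$$
\mathbb EL_P(a_T)-\inf_{f\in\mathcal F}L_P(f)\le C\left(\frac{\log^2m}{\sqrt n}+\log^{5/2}(m)\,\frac{1+W_m(K)}m\right).
$$

*Proof.* Decreasing $\beta_t$ preserves privacy and inequality (4). Put $\kappa_t=\mathbb E\,\mathrm{KL}(\mu_t\|\pi)$. Summing (4) and using $\mathbb E\phi_0\le n\inf_{\mathcal F}L_P$,

$$
n\,\mathbb EL_D(a_T)+\sum_t\frac{\kappa_t}{\beta_t}\le n\inf_{\mathcal F}L_P+\frac nm+\sum_t\frac{\mathbb EH_X(b_t)}{\beta_t}. \tag{8}
$$

Let $G_t=n(L_P-L_D)(a_t)-n(L_P-L_D)(a_{t-1})$. Consider the reference law under which $g_1,\dots,g_t$ are drawn from $\pi$ independently of each other and of $D$. Since $|a_t-a_{t-1}|\le b_t$, Hoeffding's lemma gives $\mathbb Ee^{\lambda G_t}\le e^{\lambda^2nb_t^2/2}$ under this law.

The true law of $(D,g_1,\dots,g_t)$ has divergence $\sum_{s\le t}\kappa_s$ from the reference law. The Donsker–Varadhan inequality with $\lambda=1/(\sqrt n\,b_t^2)$ yields

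$$
\mathbb EG_t\le\sqrt n\,b_t^2\sum_{s\le t}\kappa_s+\frac{\sqrt n}2.
$$

Since $\sum_{t\ge s}b_t^2\le\frac43b_s^2$, summing over $t$ gives

$$
n\,\mathbb E(L_P-L_D)(a_T)\le\sum_s\frac{\kappa_s}{\beta_s}+\frac{T\sqrt n}2.
$$

Combining this with (8), the excess population risk is at most

$$
\frac1m+\frac{8T}m\sum_tb_t\,\mathbb EH_X(b_t)+\frac2{\sqrt n}\sum_tb_t^2\,\mathbb EH_X(b_t)+\frac T{2\sqrt n}.
$$

Bound the first sum by (7), using $W_m(X)\le W_m(K)$. For the second, Lemma 3 with $N=0$ and $\tau=1$ gives $b^2H_X(b)\le8\ln m$. ∎

The privacy term is again necessary. In the proof of Theorem 4, give each of the $k$ labelled records probability $1/m$, and put the remaining mass on a record with zero loss. Flipping a sign changes $1/\epsilon$ sampled losses in expectation. The same argument then gives excess population risk at least $W_m(K)/(4m)$.
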